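# Optimal rates of almost sure convergence for Hölder distortion risk measures under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a distortion risk measure from i.i.d. claims, each of which is observed only after multiplication by an independent random fraction. The law of the fraction is known and of beta type, with degree of ill-posedness $b\ge1$. The distortion function is Hölder-$\beta$-continuous, and the claim distribution is arbitrary apart from a polynomial tail bound of sufficiently high order. Set $r=\beta/(2+\beta(2b-1))$. We show that the optimal worst-case rate, both almost surely and in the minimax sense, is $(n\log n)^{-r}$ for $\beta<1$ and $n^{-r}(\log n)^{r-1}$ for $\beta=1$. The best rate obtainable by plugging in an estimate of the distribution function, chosen independently of the distortion, is $n^{-r}$. Hence no such plug-in estimate is optimal. For uniform fractions and Lipschitz distortions the two rates are $n^{-1/3}(\log n)^{-2/3}$ and $n^{-1/3}$.

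*Key words and phrases.* Risk measure, plug-in estimation, multiplicative censoring, deconvolution, minimax rate, polynomial approximation

*MSC 2020 subject classification.* 62G05, 62G20, 91G70

## 1 Introduction

An insurer who prices a claim $X\ge0$ with distribution function (df) $F$ by a distortion risk measure charges the premium

$$\rho_g(F):=\int_0^\infty g(\bar F(t))\,dt. \tag{1}$$

Here $\bar F:=1-F$, and the distortion function $g:[0,1]\to[0,1]$ is nondecreasing with $g(0)=0$ and $g(1)=1$, cf. [17]. In the sign convention of [19], this is the risk of the position $-X$. When $F$ is unknown, the usual procedure is to compute an estimate $F_n$ of $F$ and to charge $\rho_g(F_n)$.

Zähle [19] derived rates of almost sure convergence for this procedure. He admitted distortion functions that are merely Hölder continuous, as well as estimates $F_n$ built from smoothed or multiplicatively censored data. In his Remark 3.6 he noted that it is unclear whether the rates can be improved when the Hölder exponent is below one. Related limit theorems were obtained in [2, 20]. All of these results describe the behavior of given plug-in estimates. They do not say which rate is the best possible, or whether any plug-in estimate reaches it.

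In this article we settle both questions for multiplicatively censored data. We observe i.i.d. copies $Y_1,\dots,Y_n$ of

$$Y=CX, \tag{2}$$

where the fraction $C\in(0,1]$ is independent of $X$ and has a known df $H$. For uniform $C$ this is the censoring mechanism of Vardi [16]. It differs from the one in [19, Section 3.2], where $C$ is independent of the *observed* claim. There $F$ is an average of rescaled copies of the df of $Y$, whereas recovering $F$ in (2) is an ill-posed problem.

Suppose, for instance, that $H$ is a beta distribution with parameters $a>0$ and $b\ge1$. Let $g$ range over a Hölder-$\beta$ ball, and let $F$ range over all df with $\bar F(t)\le t^{-\gamma}$. Set

$$r:=\frac{\beta}{2+\beta(2b-1)}, \tag{3}$$

and assume $\gamma(\beta-r)>1$. We obtain the following worst-case rates, with matching upper and lower bounds.

| | $0<\beta<1$ | $\beta=1$ |
|---|---|---|
| best plug-in estimate | $n^{-r}$ | $n^{-r}$ |
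| best estimate | $(n\log n)^{-r}$ | $n^{-r}(\log n)^{r-1}$ |

The first row covers every estimate $F_n$ that does not depend on $g$. So its loss cannot be removed by a better bandwidth, by isotonization or by maximum likelihood.

Optimal rates in model (2) are known for the density at a point [1] and for linear functionals [4]; see [12] for unknown $H$. For additive errors, quantiles and moments are treated in [6, 9]. The closest earlier result is due to Dedecker, Fischer and Michel [7]. For additive errors of degree $b>1/2$ they proved that the minimax rate for $\int|F_n-F|$ is $n^{-1/(2b+1)}$. This yields the plug-in rate for Lipschitz $g$ in their model, and our upper bound for plug-in estimates is a variant of theirs. Their lower bound does not carry over to $\rho_g$, since it corresponds to choosing $g$ after the data have been seen.

For uniform $C$, the quantity $\rho_g(F)$ is a nonlinear functional of the nonincreasing density of $Y$. Mukherjee and Sen [14] showed that plugging in the Grenander estimate is root-$n$ consistent for smooth integral functionals of such a density, in line with the plug-in property of Bickel and Ritov [3]. We are not aware of an earlier exact rate for (1) with general Hölder or Lipschitz $g$ in an ill-posed model.

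That polynomial approximation can gain logarithmic factors for nonsmooth functionals, with lower bounds obtained by matching moments, is due to Lepski, Nemirovski and Spokoiny [13]; see also [5, 10]. We use both ideas. We also use localization by sample splitting and the better accuracy of polynomials near an endpoint, as in [11, 18]. At a single bandwidth these tools give $(n\log n)^{-r}$, which is not optimal for $\beta=1$.

Two further arguments are needed. For $\beta=1$ we split $\bar F(t)$ into a coarse local average and corrections from finer and finer scales. By monotonicity, the corrections are nonnegative and small on average. Hence polynomials of geometrically decreasing degree suffice for them, and this offsets their geometrically increasing noise. The lower bound for plug-in estimates rests on a three-point likelihood inequality and a distortion function adapted to $F$.

The article is organized as follows. Section 2 states the main results. Section 3 constructs the estimates on a single layer of claim sizes. Section 4 introduces the distributions and distortions used for the lower bounds. Section 5 proves the main theorems. Appendices A and B collect the required facts on polynomials.

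## 2 Optimal rates for $\rho_g(F)$

We assume throughout that $H$ has a Lebesgue density $h$, and we write $M(s):=\mathbb E[C^s]$. We further assume that there are constants $a>0$, $b\ge1$ and $K\ge1$ such that

- **(H1)** $h(x)\le Kx^{a-1}$ on $(0,1)$, and $h(x)\ge K^{-1}x^{a-1}$ on $(0,1/2]$,
- **(H2)** $K^{-1}(1+|s|)^{-b}\le|M(s)|\le K(1+|s|)^{-b}$ for all $s\in\mathbb C$ with $\operatorname{Re}s\ge-a/2$.

Fix $\beta\in(0,1]$ and $L\ge3$. Let $\mathbb G_\beta$ be the class of distortion functions with $|g(u)-g(v)|\le L|u-v|^\beta$ for all $u,v$. Let $\mathbb F_\gamma$ be the class of df on $[0,\infty)$ with $\bar F(t)\le t^{-\gamma}$ for $t\ge1$. Any other constant in this tail bound amounts to a change of monetary unit. The class $\mathbb F_\infty$ of df concentrated on $[0,1]$ is contained in every $\mathbb F_\gamma$. With $r$ as in (3), set for real $n\ge2$

$$\delta_n:=\begin{cases}(n\log n)^{-r},&\beta<1,\\ n^{-r}(\log n)^{r-1},&\beta=1.\end{cases}$$

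An estimate at stage $n$ is a measurable function of $Y_1,\dots,Y_n$. It may depend on $H,\beta,\gamma$ and $L$.

**Theorem 2.1 (Optimal rate)** *Suppose that (H1) and (H2) hold and that $\gamma(\beta-r)>1$. Then there are constants $K_0,c>0$ such that the following assertions hold.*

*(i) There are estimates $\hat\nu_n$, which are finite signed measures on $[0,1]$ and do not depend on $g$, such that $\hat\rho_n(g):=\int g\,d\hat\nu_n$ satisfies, for all $g\in\mathbb G_\beta$, $F\in\mathbb F_\gamma$ and $n\ge2$,*

$$\mathbb P_F\big[|\hat\rho_n(g)-\rho_g(F)|>K_0\delta_n\big]\le K_0n^{-c}.$$

*Moreover, for each such $g$ and $F$,*

$$\limsup_{n\to\infty}\delta_n^{-1}|\hat\rho_n(g)-\rho_g(F)|\le K_0\qquad\mathbb P_F\text{-almost surely}.$$

*(ii) For every sufficiently large $n$ there is a $g\in\mathbb G_\beta$ such that every real-valued estimate $\tilde\rho_n$ satisfies*

$$\sup_{F\in\mathbb F_\infty}\mathbb P_F\big[|\tilde\rho_n-\rho_g(F)|\ge c\,\delta_n\big]\ge1/4.$$

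*(iii) For every positive sequence $\tau_n\to0$ there is a $g\in\mathbb G_\beta$ with the following property. For every sequence of estimates $(\tilde\rho_n)$ there is an $F\in\mathbb F_\infty$ such that, with positive probability,*

$$\limsup_{n\to\infty}(\tau_n\delta_n)^{-1}|\tilde\rho_n-\rho_g(F)|=\infty.$$

In the next theorem, a *df estimate* is an estimate $F_n$ with values in the set of df on $[0,\infty)$. We allow $\rho_g(F_n)=\infty$.

**Theorem 2.2 (Optimal rate of plug-in estimates)** *Under the assumptions of Theorem 2.1 there are constants $K_0,c>0$ such that the following assertions hold.*

*(i) There are df estimates $F_n$ such that, for all $F\in\mathbb F_\gamma$ and $n\ge2$, the inequality*

$$\sup_{g\in\mathbb G_\beta}|\rho_g(F_n)-\rho_g(F)|\le K_0n^{-r}$$

*holds with probability at least $1-K_0n^{-c}$. Almost surely it holds for all large $n$.*

*(ii) For every sufficiently large $n$, every df estimate $F_n$ satisfies*

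$$\sup_{g\in\mathbb G_\beta}\ \sup_{F\in\mathbb F_\infty}\mathbb P_F\big[|\rho_g(F_n)-\rho_g(F)|\ge c\,n^{-r}\big]\ge1/8.$$

*(iii) For every positive sequence $\tau_n\to0$ and every sequence of df estimates $(F_n)$ there are $g\in\mathbb G_\beta$ and $F\in\mathbb F_\infty$ such that, with positive probability,*

$$\limsup_{n\to\infty}\tau_n^{-1}n^r|\rho_g(F_n)-\rho_g(F)|=\infty.$$

Both theorems are proved in Section 5. Taking $\tau_n=n^r\delta_n$ in Theorem 2.2 (iii), we see that every sequence of plug-in estimates misses the almost sure rate $\delta_n$ at some fixed pair $(g,F)$.

**Example 2.3** The beta distribution with parameters $a>0$ and $b\ge1$ satisfies (H1). Its Mellin transform

$$M(s)=\frac{\Gamma(a+b)\,\Gamma(a+s)}{\Gamma(a)\,\Gamma(a+b+s)}$$

has neither zeros nor poles for $\operatorname{Re}s>-a$, so (H2) follows from Stirling's formula. For uniform $C$ we have $a=b=1$ and $r=\beta/(2+\beta)$. For Lipschitz distortions and $\gamma>3/2$, the optimal rate is then $n^{-1/3}(\log n)^{-2/3}$. No plug-in estimate improves on $n^{-1/3}$, including the one based on the nonparametric maximum likelihood estimate. ◇

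**Remark 2.4** A plug-in estimate can be written as $\rho_g(F_n)=\int_{(0,1]}g\,d\nu_n$, where $\nu_n$ is the image of Lebesgue measure on $[0,\infty)$ under $\bar F_n$. The optimal estimate has the same form, and a single $\hat\nu_n$ serves all $g$, although the exceptional events depend on $g$. The loss in Theorem 2.2 is therefore caused by the nonnegativity of $\nu_n$. ◇

**Remark 2.5** Apart from the boundary case, the tail condition is necessary for the uniform bounds in parts (i). Compare the point mass at $0$ with the law that moves mass $1/n$ from $0$ to $n^{1/\gamma}$. Both belong to $\mathbb F_\gamma$, and under both the sample consists only of zeros with probability at least $1/4$. For $g(u)=u^\beta$ their risks differ by $n^{1/\gamma-\beta}$. This is of larger order than $n^{-r}$ if $\gamma(\beta-r)<1$. ◇

**Remark 2.6** The lower bounds concern the whole class $\mathbb G_\beta$. Particular risk measures can be estimated faster, for instance the mean $\mathbb E[Y]/\mathbb E[C]$ of bounded claims. The distortion functions used in the lower bounds are not concave, and we do not claim optimality within the coherent subclass. ◇

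From now on, $\lesssim$ and $\asymp$ hide constants that depend only on $H,\beta,\gamma,L$ and on two fixed auxiliary functions $w$ and $\psi$.

## 3 Estimation of $\rho_g(F)$ on a single layer

Set $T(z):=\bar F(e^z)$. In this section we estimate the contribution of the layer $[1,e)$,

$$\mathcal L_g:=\int_1^eg(\bar F(t))\,dt=\int_0^1g(T(z))\,e^z\,dz.$$

We assume that $T(-1)\le p$ for a given $p\in(0,1]$, and we put $N:=np$. Every $g\in\mathbb G_\beta$ is extended to $\mathbb R$ by its values at $0$ and $1$.

### 3.1 Linear estimates

Fix a nondecreasing $w\in C^\infty(\mathbb R)$ with $w=0$ on $(-\infty,0]$ and $w=1$ on $[1,\infty)$. For $\varepsilon\in(0,1]$ let

$$T_\varepsilon(z):=\mathbb E\big[w\big((\log X-z)/\varepsilon\big)\big].$$

This function is nonincreasing in $z$ and in $\varepsilon$, and

$$T(z+\varepsilon)\le T_\varepsilon(z)\le T(z). \tag{4}$$

Every nonincreasing $G\ge0$ satisfies

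$$\int_0^1\big(G(z)-G(z+\varepsilon)\big)\,dz\le\varepsilon\,G(0). \tag{5}$$

With $G=g\circ T$ we obtain

$$0\le\mathcal L_g-\int_0^1g(T_\varepsilon(z))\,e^z\,dz\lesssim\varepsilon p^\beta. \tag{6}$$

**Lemma 3.1** *There are functions $\kappa_\varepsilon$, depending only on $H$ and $w$, such that $W_\varepsilon(z):=\kappa_\varepsilon(\log Y-z)$ satisfies, for $z\in[-1,1]$,*

$$\mathbb E[W_\varepsilon(z)]=T_\varepsilon(z),\qquad|W_\varepsilon(z)|\lesssim\varepsilon^{-b},\qquad\mathbb E[W_\varepsilon(z)^2]\lesssim p\,\varepsilon^{1-2b}. \tag{7}$$

*Here $W_\varepsilon(z):=0$ if $Y=0$. Moreover $\int_0^1W_\varepsilon(z)^2dz\lesssim\varepsilon^{1-2b}$, and for every square integrable random variable $Z$,*

$$\int_0^1\operatorname{Cov}(W_\varepsilon(z),Z)^2\,dz\lesssim p\,\varepsilon^{2-2b}\operatorname{Var}[Z]. \tag{8}$$

**Proof** The entire function $\Omega(s):=\int_0^1e^{-sv}w'(v)\,dv$ decays faster than any power of $|s|$, uniformly in $\operatorname{Re}s\ge-a/2$. Define the real-valued function

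$$\kappa_\varepsilon(z):=\frac1{2\pi i}\int_{\operatorname{Re}s=1}e^{sz}\,\frac{\Omega(\varepsilon s)}{sM(s)}\,ds.$$

Since $\Omega(\varepsilon s)/s$ is the Laplace transform of $w(\cdot/\varepsilon)$, Fubini's theorem gives $\mathbb E[\kappa_\varepsilon(z+\log C)]=w(z/\varepsilon)$. This yields the first claim in (7).

By (H2) we may move the line of integration. Moving it to $+\infty$ shows that $\kappa_\varepsilon=0$ on $(-\infty,0]$. Moving it to $\operatorname{Re}s=-a/2$ shows that $\kappa_1(z)=1+O(e^{-az/2})$, so $\kappa_1$ is bounded. For $\zeta_\varepsilon:=\kappa_\varepsilon-\kappa_1$ the pole at $0$ cancels. Hence $\zeta_\varepsilon$ has the Fourier transform

$$\hat\zeta_\varepsilon(\omega)=\frac{\Omega(i\varepsilon\omega)-\Omega(i\omega)}{i\omega M(i\omega)},\qquad|\hat\zeta_\varepsilon(\omega)|\lesssim\frac{(1+|\omega|)^{b-1}}{(1+\varepsilon|\omega|)^{b+1}}.$$

As $b\ge1$, it follows that

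$$\|\zeta_\varepsilon\|_\infty\lesssim\varepsilon^{-b},\qquad\|\zeta_\varepsilon\|_2^2\lesssim\varepsilon^{1-2b},\qquad\|\hat\zeta_\varepsilon\|_\infty\lesssim\varepsilon^{1-b}.$$

This proves the two deterministic bounds on $W_\varepsilon$.

By (H1), the density of $\log C$ is at most $K$ and vanishes on $(0,\infty)$. Therefore $\log Y$ has a density bounded by $Kp$ on $(-1,\infty)$. Also $\mathbb P[\log Y>-1]\le p$. Using the first fact for $\zeta_\varepsilon$ and the second for $\kappa_1$, we obtain the last claim in (7). In the same way, for $u\in L^2[0,1]$,

$$\mathbb E\Big[\Big(\int_0^1u(z)W_\varepsilon(z)\,dz\Big)^2\Big]\lesssim p\|u\|_1^2+p\|u*\zeta_\varepsilon\|_2^2\lesssim p\,\varepsilon^{2-2b}\|u\|_2^2.$$

Now (8) follows from the Cauchy–Schwarz inequality by taking the supremum over $\|u\|_2\le1$. □

**Proposition 3.2** *Let $N\ge1$ and $\varepsilon:=N^{-r}$, and let $\hat T(z)$ be the average of $W_\varepsilon(z)$ over $n$ observations. Outside an event of probability $\lesssim N^{-r}$,*

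$$\sup_{g\in\mathbb G_\beta}\Big|\int_0^1g(\hat T(z))\,e^z\,dz-\mathcal L_g\Big|\lesssim p^\beta N^{-r}.$$

**Proof** Put $\sigma^2:=p\varepsilon^{1-2b}/n$. Since

$$1/r=2/\beta+2b-1, \tag{9}$$

we have $\sigma=p\varepsilon^{1/\beta}$. Let $\bar W_i\in L^2[0,1]$ be the function $W_\varepsilon-T_\varepsilon$ for the $i$-th observation. Then

$$Z:=\|\hat T-T_\varepsilon\|_2^2=n^{-2}\sum_i\|\bar W_i\|_2^2+n^{-2}\sum_{i\ne k}\langle\bar W_i,\bar W_k\rangle.$$

By Lemma 3.1, $\mathbb E[Z]\lesssim\sigma^2$. The first term has variance $\lesssim n^{-3}p\varepsilon^{2-4b}=\sigma^4/N$. By (7) and (8), the variance of the second term is at most

$$2n^{-2}\int_0^1\!\!\int_0^1\operatorname{Cov}(W_\varepsilon(z),W_\varepsilon(z'))^2\,dz\,dz'\lesssim\varepsilon\sigma^4.$$

By Chebyshev's inequality, $Z\lesssim\sigma^2$ outside an event of probability $\lesssim N^{-r}$. The claim follows from $\int_0^1|g(\hat T)-g(T_\varepsilon)|\,dz\le LZ^{\beta/2}$ and (6). □

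### 3.2 Polynomial estimates

**Proposition 3.3** *There is a constant $N_0$ such that the following holds for $N\ge N_0$. From $2n$ observations one can compute a finite signed measure $\hat\nu$ on $[0,1]$ such that for each $g\in\mathbb G_\beta$, outside an event of probability $\lesssim N^{-r/4}$,*

$$\Big|\int g\,d\hat\nu-\mathcal L_g\Big|\lesssim p^\beta\delta_N.$$

**Proof** *Step 1: Parameters.* Let $D:=\lceil c_0\log N\rceil$, where $c_0\in(0,1]$ will be fixed in Step 5. Set

$$(\varepsilon,J):=\begin{cases}(\delta_N,\ 0),&\beta<1,\\ \big((N^{-1}\log N)^r,\ \lceil\log_2D\rceil\big),&\beta=1.\end{cases}$$

For $j=0,\dots,J$ let $\varepsilon_j:=2^{-j}\varepsilon$ and $d_j:=\lceil2^{-j/4}D\rceil$. With an absolute constant $K_1$,

$$D_*:=\sum_{j=0}^Jd_j\le\sum_{j=0}^J(j+1)d_j\le K_1D. \tag{10}$$

Define the random vector $V(z)\in\mathbb R^{J+1}$ and its mean $x(z)$ by

$$V^0:=W_\varepsilon,\quad V^j:=W_{\varepsilon_j}-W_{\varepsilon_{j-1}},\qquad x_0:=T_\varepsilon,\quad x_j:=T_{\varepsilon_j}-T_{\varepsilon_{j-1}}\qquad(1\le j\le J).$$

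Thus $x_j\ge0$ and $\sum_jx_j=T_{\varepsilon_J}$. By (7) there is a constant $K_2$ such that $\operatorname{Var}[V^j(z)]\le n\sigma_j^2$ for $\sigma_j^2:=K_2\,p\,\varepsilon_j^{1-2b}/n$. Put $A:=6\sigma_0\sqrt{\log N}$.

By (9), $A\asymp p\varepsilon^{1/\beta}\log N$ if $\beta<1$, and $A\asymp p\varepsilon$ if $\beta=1$. In both cases

$$(A/D)^\beta\asymp p^\beta\delta_N,\qquad\varepsilon_J\lesssim\delta_N. \tag{11}$$

*Step 2: Localization.* Cover $[-1,1]$ by a grid of $O(N)$ points with mesh at most $1/N$. Let $\tilde T(z)$ be the average of $W_\varepsilon(z')$ over the first $n$ observations, where $z'$ is a grid point nearest to $z$.

Since $r\le1/3$, we have

$$\frac{\varepsilon^{-b}A}{n\sigma_0^2}\asymp\Big(\frac{\log N}{N\varepsilon}\Big)^{1/2}\to0\qquad(N\to\infty).$$

So for large $N$, Bernstein's inequality and (7) show that the error at a given grid point exceeds $A/2$ with probability at most $2N^{-3}$. On $[-1,1]$ we have $|T_\varepsilon'|\lesssim p/\varepsilon$, and $p/(\varepsilon N)=o(A)$. Hence the event

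$$E:=\Big\{\sup_{z\in[-1,1]}|\tilde T(z)-T_\varepsilon(z)|\le A\Big\}$$

satisfies $\mathbb P[E^c]\lesssim N^{-2}$.

For $z\in[0,1]$ set

$$R(z):=\begin{cases}2A,&\beta<1,\\2A+\big(\tilde T(z-\varepsilon)-\tilde T(z)\big)^+,&\beta=1,\end{cases}$$

and define the box

$$B(z):=\big[\tilde T(z)-A,\ \tilde T(z)-A+R(z)\big]\times[0,R(z)]^J.$$

For $j\ge1$, inequality (4) gives

$$x_j(z)\le T_\varepsilon(z-\varepsilon)-T_\varepsilon(z)\qquad\text{and}\qquad x_j(z)\le T(z)-T(z+\varepsilon_{j-1}).$$

If $\beta=1$, we also have $R(z)\le4A+T_\varepsilon(z-\varepsilon)-T_\varepsilon(z)$ on $E$, and $p\varepsilon\asymp A$. Together with (5), this shows that on $E$

$$x(z)\in B(z),\qquad\int_0^1R(z)\,dz\lesssim A,\qquad\int_0^1x_j(z)\,dz\lesssim2^{-j}A\quad(1\le j\le J). \tag{12}$$

*Step 3: The estimate.* For $x\in B(z)$ let $\xi_0,\dots,\xi_J$ be independent. Here $\xi_j$ is the random variable of Lemma A.1 for the $j$-th side of $B(z)$, the point $x_j$ and the degree $d_j$. Averaging over these auxiliary variables only, put

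$$P_z(x):=\mathbb E\big[g(\xi_0+\dots+\xi_J)\big].$$

This is a polynomial of degree at most $d_j$ in $x_j$. Let $V_1(z),\dots,V_n(z)$ be the copies of $V(z)$ computed from the last $n$ observations. With the notation of Appendix B, define

$$\hat{\mathcal L}_g:=\int_0^1P_z^\sharp\big(V_1(z),\dots,V_n(z)\big)\,e^z\,dz.$$

Note that $2D_*\le N\le n$ for large $N$. The coefficients of $P_z$ are integrals of $g$ against finite signed measures, and $P\mapsto P^\sharp$ is linear. Moreover $B(z)$ takes finitely many values, and $V$ is bounded. So $\hat{\mathcal L}_g=\int g\,d\hat\nu$ for a finite signed measure $\hat\nu$ on $[0,1]$ that does not depend on $g$.

For the rest of the proof we condition on the first $n$ observations and assume that $E$ occurs.

*Step 4: Bias.* The conditional mean of $\hat{\mathcal L}_g$ is $\int_0^1P_z(x(z))\,e^z\,dz$. By Lemma A.1 and Jensen's inequality,

$$\int_0^1\big|P_z(x(z))-g(T_{\varepsilon_J}(z))\big|\,dz\lesssim\Big(\int_0^1\Big[\frac R{d_0}+\sum_{j=1}^J\Big(\frac{\sqrt{Rx_j}}{d_j}+\frac R{d_j^2}\Big)\Big]dz\Big)^\beta.$$

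By (12) and the Cauchy–Schwarz inequality, the inner integral is

$$\lesssim\frac AD\Big(1+\sum_{j=1}^J2^{-j/4}+\frac1D\sum_{j=1}^J2^{j/2}\Big)\lesssim\frac AD,$$

because $2^J\le2D$. In view of (6) and (11), the bias is $\lesssim p^\beta\delta_N$.

*Step 5: Variance.* On $B(z)$, the polynomial $P_z$ differs from a constant by at most $L((J+1)R(z))^\beta$. Since $x(z)\in B(z)$, Lemma A.2 gives, for multi-indices $\alpha\ne0$,

$$\frac{|\partial^\alpha P_z(x(z))|}{\alpha!}\le L(J+1)\,7^{D_*}R(z)^{\beta-|\alpha|}.$$

We have $\sqrt{2D_*}\,\sigma_j\le K_32^{jb}A$ with an absolute constant $K_3\ge1$. Further, $R^\beta(A/R)^{|\alpha|}\le A^\beta$ for $\alpha\ne0$, because $R\ge A$. Therefore the quantity defined in Lemma B.1 satisfies

$$\|P_z\|_{x(z)}\le L(J+1)\,7^{D_*}A^\beta\prod_{j=0}^J(2K_32^{jb})^{d_j}\le Le^{K_4D}A^\beta. \tag{13}$$

The last step uses (10), and $K_4$ depends only on $b$. We now fix $c_0$ such that $2K_4c_0\le r/8$.

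Let

$$\varrho(z,z'):=\max_{j,k}\frac{|\operatorname{Cov}(V^j(z),V^k(z'))|}{n\sigma_j\sigma_k}\le1.$$

By (8), $\int_0^1\varrho(z,z')^2dz\lesssim(J+1)^2\varepsilon$ for every $z'$. Lemma B.1, (13) and (11) now bound the conditional variance of $\hat{\mathcal L}_g$ by a constant times

$$e^{2K_4D}A^{2\beta}(J+1)\,\varepsilon^{1/2}\lesssim(p^\beta\delta_N)^2\,N^{r/8-r/2}(\log N)^4\lesssim(p^\beta\delta_N)^2N^{-r/4}.$$

Chebyshev's inequality completes the proof. □

## 4 A family of staircase distributions

Fix $\psi\in C_c^\infty((0,1))$ with $\psi=1$ on $[1/4,3/4]$ and $\int v^k\psi(v)\,dv=0$ for $k=0,\dots,\lceil b\rceil$. The moments can be cancelled by a correction supported in $(0,1/4)$. Put $c_\psi:=1/(100\|\psi'\|_\infty)$, and note that $1\le\|\psi\|_\infty\le\|\psi'\|_\infty$. Let $S(v):=1/2$ on $[1/4,3/4)$ and $S(v):=v$ on the rest of $[0,1)$.

We divide $[-2,-1)$ into the *blocks* $[-1-2^{1-m},-1-2^{-m})$, $m\in\mathbb N$. Block $m$ is divided into *cells* $I=[z_I,z_I+\ell)$ of a common length $\ell=\ell_m\le2^{-m}$, which is a power of two. Given parameters $|\theta_I|\le c_\psi\ell$, define on each cell

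$$T^\theta(z_I+\ell v):=-\tfrac12\big(z_I+\ell S(v)\big)+\theta_I\psi(v),\qquad v\in[0,1).$$

Set $T^\theta:=1$ on $(-\infty,-2)$, $T^\theta:=1/2$ on $[-1,0)$, and $T^\theta:=0$ on $[0,\infty)$. This function is nonincreasing and right-continuous. So $\bar F^\theta(t):=T^\theta(\log t)$ defines a df $F^\theta\in\mathbb F_\infty$. It is concentrated on $[e^{-2},1]$ and has an atom of mass $1/2$ at $1$.

Let $y_I:=-(z_I+\ell/2)/2$, and call $[y_I-\ell/10,\,y_I+\ell/10]$ the *window* of $I$. On the middle half of $I$ we have $T^\theta=y_I+\theta_I$. To the left of this plateau $T^\theta$ lies above the window, and to the right it lies below. On the scale $t=e^z$, the plateau has a length $\lambda_I\in[\ell/15,\ell]$ that does not depend on $\theta$.

Put $\chi(x):=\min\{x^+,1\}$. A *ramp for $I$* is a function $g_I(u)=k\,\chi((u-u_0)/\eta)$, where $[u_0,u_0+\eta]$ lies in the window of $I$, $\eta^\beta\le\ell$, and the height satisfies $0\le k\le\eta^\beta/10$.

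**Lemma 4.1** *Choose a ramp $g_I$ for every cell. Then*

$$g(u):=\sum_Ig_I(u)+\Big(1-\sum_Ig_I(1)\Big)\min\{2u,1\} \tag{14}$$

*belongs to $\mathbb G_\beta$. With a constant that does not depend on $\theta$,*

$$\rho_g(F^\theta)=\mathrm{const}+\sum_I\lambda_I\,g_I(y_I+\theta_I). \tag{15}$$

**Proof** The heights sum to at most $1/10$, so $g$ is a distortion function. The intervals $[y_I-\ell/4,y_I+\ell/4]$ have disjoint interiors. Let $u<v$. The intervals contained in $[u,v]$ contribute at most $(v-u)/5$ to $g(v)-g(u)$. At most two further intervals contribute, each at most $(v-u)^\beta/10$. The last term in (14) contributes at most $2(v-u)$. Hence $g(v)-g(u)\le3(v-u)^\beta$. Formula (15) follows from the position of $T^\theta$ relative to the windows, and from $T^\theta\in\{0\}\cup[1/2,1]$. □

Let $f^\theta$ be the density of $\log Y$ under $F^\theta$, and let $f_C$ be the density of $\log C$. Then $f^\theta$ is affine in $\theta_I$, with slope

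$$\varphi_I(y):=-\int f_C(y-z)\,\psi_I'(z)\,dz,\qquad\psi_I(z):=\psi\big((z-z_I)/\ell\big).$$

The function $\varphi_I$ has integral zero and vanishes on $(-1,\infty)$.

**Lemma 4.2** *For $y\le-1$ we have $e^{ay}/(2K)\le f^\theta(y)\le Ke^{a(y+2)}$. Moreover,*

$$|\varphi_I(y)|\lesssim e^{ay},\qquad\int\varphi_I(y)^2e^{-ay}\,dy\lesssim\ell^{2b-1}. \tag{16}$$

**Proof** The pointwise bounds follow from (H1), the atom at $1$, the inequality $\log X\ge-2$, and $\|\psi_I'\|_1=\|\psi'\|_1$.

Let $\Psi(s):=\int e^{sv}\psi(v)\,dv$. By smoothness and the vanishing moments,

$$|s\Psi(s)|\lesssim|s|^b(1+|s|)^{-b-1}\qquad\text{for }-a/2\le\operatorname{Re}s\le0.$$

For $s=-a/2+i\omega$, condition (H2) thus gives

$$\Big|\int e^{sy}\varphi_I(y)\,dy\Big|=\big|M(s)\,e^{sz_I}\,s\ell\,\Psi(s\ell)\big|\lesssim\ell^b(1+\ell|\omega|)^{-b-1}.$$

Plancherel's theorem yields the integral bound. □

## 5 Proof of main theorems

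### 5.1 Proof of Theorems 2.1 (i) and 2.2 (i)

Since $\beta-1/\gamma>r$, we can fix $\vartheta\in(0,1)$ with $(1-\vartheta)(\beta-1/\gamma)>r$. Suppose first that $2n$ observations are available, with $n$ large.

For $k\in\mathbb Z$ let $p_k:=\min\{1,e^{-\gamma(k-1)}\}$, so that $\bar F(e^{k-1})\le p_k$. We retain the layers $[e^k,e^{k+1})$ with $e^k\ge1/n$ and $np_k\ge n^\vartheta$. There are $O(\log n)$ of them. The remaining layers contribute to (1) at most

$$\frac en+\int_{n^{(1-\vartheta)/\gamma}}^\infty Lt^{-\gamma\beta}\,dt\lesssim\frac1n+n^{-(1-\vartheta)(\beta-1/\gamma)}\lesssim\delta_n. \tag{17}$$

For each retained layer, apply Proposition 3.3 with $p=p_k$ to the observations $e^{-k}Y_i$. This gives a signed measure $\hat\nu^k$, and we use $\sum_ke^k\hat\nu^k$ as our estimate. Since $\log(np_k)\asymp\log n$, we have $\delta_{np_k}\lesssim p_k^{-r}\delta_n$. Outside an event of probability $\lesssim n^{-\vartheta r/4}\log n$, the total error on the retained layers is therefore

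$$\lesssim\sum_ke^kp_k^\beta\,\delta_{np_k}\lesssim\delta_n\sum_{k\in\mathbb Z}e^kp_k^{\beta-r}\lesssim\delta_n. \tag{18}$$

The series converges because $\gamma(\beta-r)>1$.

For the plug-in estimate we use Proposition 3.2 instead, obtaining functions $\hat T^k$. On the retained layer $k$, let $Q(t)$ be $\hat T^k(\log t-k)$ truncated to $[0,1]$. Put $Q:=0$ elsewhere on $[0,\infty)$. The right-continuous nonincreasing rearrangement of $Q$ is the survival function of a df on $[0,\infty)$. By equimeasurability, the risk of this df equals $\int_0^\infty g(Q(t))\,dt$ for every $g$. The bounds (17) and (18) now hold with $n^{-r}$ in place of $\delta_n$, simultaneously for all $g\in\mathbb G_\beta$.

At a general stage $n'$ we use these estimates with $n$ the largest power of two such that $2n\le n'$. This changes the bounds only by constant factors. Small $n'$ are covered by enlarging $K_0$. The exceptional probabilities are summable along the powers of two, so the Borel–Cantelli lemma gives the almost sure assertions. □

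### 5.2 Proof of Theorem 2.1 (ii) and (iii)

*Step 1: Two priors on one block.* Fix $m$. In all other blocks, fix the cells, parameters and ramps arbitrarily. All bounds below are uniform in these choices.

Let $n$ be large, and let $D:=\lceil\log n\rceil$. In block $m$, let $\ell$ be the largest power of two not exceeding $\delta_n$ if $\beta<1$, and not exceeding $(n^{-1}\log n)^r$ if $\beta=1$. Put

$$\eta:=c_1\delta_n^{1/\beta},\qquad R:=10D\eta.$$

Then $R=o(\ell)$ if $\beta<1$, and $R\asymp c_1\ell$ if $\beta=1$. In both cases (9) gives $nR^2\ell^{2b-1}\asymp c_1^2D$. By Lemma 4.2 we can fix $c_1>0$, independently of $m$, such that for large $n$

$$R\le c_\psi\ell,\qquad\eta^\beta\le\ell,\qquad nR^2\int\frac{\varphi_I^2}{f^\theta}\le e^{-5}D \tag{19}$$

for all $\theta$ and all cells $I$ of block $m$.

In this block we use the ramps $g_I(u):=\frac1{10}\eta^\beta\chi((u-y_I)/\eta)$, and we define $g$ by (14). Let $\pi_0,\pi_1$ be the probability measures on $[-R,R]$ from Lemma A.3. Under the prior $\Pi_i$, the parameters of block $m$ are independent with law $\pi_i$.

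The block has $2^{-m}/\ell$ cells. By (15), the prior means of $\rho_g(F^\theta)$ differ by at least

$$\Delta:=2^{-m}\eta^\beta/300\asymp2^{-m}\delta_n.$$

Both prior variances are at most $2^{-m}\ell\eta^{2\beta}$, which is $o(\Delta^2)$ as $n\to\infty$.

*Step 2: The priors cannot be distinguished.* Fix a cell $I$ of block $m$ and all parameters except $\theta_I$. Let $f$ be the density at $\theta_I=0$, and set $u_i:=(\varphi_I/f)(\log Y_i)$. The likelihood ratio with respect to $\theta_I=0$ is

$$\prod_{i=1}^n(1+\theta_Iu_i)=\sum_{k=0}^n\theta_I^k\,e_k(u_1,\dots,u_n),$$

where $e_k$ is the $k$-th elementary symmetric polynomial. Under $f$, the $u_i$ are independent and centered. So the $e_k$ are orthogonal, with second moments $\binom nk(\int\varphi_I^2/f)^k$.

The moments of $\pi_0$ and $\pi_1$ agree up to order $D$. By (19), the squared $L^1$-distance between the two mixtures over $\theta_I$ is thus at most

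$$4\sum_{k>D}\binom nk\Big(R^2\int\frac{\varphi_I^2}f\Big)^k\le4\sum_{k>D}e^{-4k}\lesssim n^{-4}.$$

We now pass from $\Pi_0$ to $\Pi_1$ one cell at a time. There are at most $n$ cells in the block. By convexity and the triangle inequality, the laws of the sample under $\Pi_0$ and $\Pi_1$ have total variation distance $O(1/n)$.

*Step 3: Conclusion.* Given an estimate $\tilde\rho_n$, test $\Pi_0$ against $\Pi_1$ by comparing $\tilde\rho_n$ with the midpoint of the two prior means. By Step 2, the average error probability of this test is at least $1/2-o(1)$. If the test errs, then either $|\tilde\rho_n-\rho_g(F^\theta)|\ge\Delta/4$, or $\rho_g(F^\theta)$ deviates from its prior mean by at least $\Delta/4$. The latter event has probability $o(1)$.

Hence there are $c>0$, independent of $m$, and $n_0(m)$ such that under the prior $(\Pi_0+\Pi_1)/2$

$$\mathbb P\big[|\tilde\rho_n-\rho_g(F^\theta)|\ge c\,2^{-m}\delta_n\big]\ge1/4,\qquad n\ge n_0(m). \tag{20}$$

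Taking $m=1$ proves (ii).

For (iii), choose an increasing sequence $n_m\ge n_0(m)$ with $\tau_{n_m}\le4^{-m}$. Carry out the construction in every block $m$, with $n=n_m$. This gives a single $g\in\mathbb G_\beta$, which does not depend on the estimates. Draw the parameters of different blocks independently from their priors.

Conditioning on the other blocks, we see that the event in (20) with $n=n_m$ has probability at least $1/4$ for every $m$. With probability at least $1/4$, infinitely many of these events occur. By Fubini's theorem, the same is true under some fixed $F^\theta$. Since $2^{-m}/\tau_{n_m}\to\infty$, assertion (iii) follows. □

### 5.3 Proof of Theorem 2.2 (ii) and (iii)

*Step 1: A three-point prior.* Again fix $m$, and fix everything in the other blocks arbitrarily. In block $m$, let $\ell$ be the largest power of two not exceeding $n^{-r}$, and put $\eta:=c_1n^{-r/\beta}$. For small $c_1$ we have $\eta\le c_\psi\ell$ and $\eta^\beta\le\ell$. Let the parameters of block $m$ be independent and uniform on $\{-\eta,0,\eta\}$. Below, $I$ ranges over the cells of this block.

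Set $\bar u_I(y):=2K\eta|\varphi_I(y)|e^{-ay}$. By Lemma 4.2, $\eta|\varphi_I|/f^\theta\le\bar u_I\lesssim\eta$ for all $\theta$. Consider the event

$$G:=\Big\{\sum_{i=1}^n\bar u_I(\log Y_i)^2\le\frac34\ \text{ for all }I\Big\},$$

which depends only on the data. By Lemma 4.2 and (9), each of these sums has mean $\lesssim n\eta^2\ell^{2b-1}\le c_1^2$. We fix $c_1$, independently of $m$, so that the means are at most $1/4$. The summands are nonnegative and $\lesssim\eta^2$. Bernstein's inequality therefore gives, for some $c_2>0$ and uniformly in $\theta$,

$$\mathbb P[G^c]\le n\exp(-c_2/\eta^2)\to0.$$

Condition on the data and on all parameters except $\theta_I$. The likelihood ratios of $\theta_I=\pm\eta$ to $\theta_I=0$ have the form $\prod_i(1\pm u_i)$, with $|u_i|\le\bar u_I(\log Y_i)$. On $G$,

$$\prod_i(1+u_i)+\prod_i(1-u_i)\ge2\Big(\prod_i(1-u_i^2)\Big)^{1/2}\ge2\Big(1-\sum_iu_i^2\Big)^{1/2}\ge1.$$

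Averaging over the other parameters, we obtain

$$\mathbb P[\theta_I\ne0\mid Y_1,\dots,Y_n]\ge1/2\qquad\text{on }G,\text{ for all }I. \tag{21}$$

*Step 2: Nonnegativity.* Let $\Lambda_I(u):=(1-|u-y_I|/\eta)^+$, and put

$$U_I:=\int_0^\infty\Lambda_I(\bar F_n(t))\,dt\in[0,\infty).$$

With $F^\theta$ in place of $F_n$, this integral equals $\lambda_I\mathbb 1_{\{\theta_I=0\}}$. Let $U:=\sum_IU_I$ and $Z:=\sum_IU_I\mathbb 1_{\{\theta_I\ne0\}}$.

The $U_I$ are nonnegative functions of the data. So $0\le Z\le U$, and (21) gives $\mathbb E[Z\mid Y_1,\dots,Y_n]\ge U/2$ on $G$. It follows that

$$\mathbb P[Z\ge U/4\mid Y_1,\dots,Y_n]\ge1/3\qquad\text{on }G.$$

Put $k_I:=-1$ if $\theta_I=0$, and $k_I:=3$ otherwise. Then

$$\Gamma:=\sum_Ik_I\big(U_I-\lambda_I\mathbb 1_{\{\theta_I=0\}}\big)=(4Z-U)+\sum_I\lambda_I\mathbb 1_{\{\theta_I=0\}}.$$

With probability tending to one, at least a quarter of the cells have $\theta_I=0$, and then the last sum is at least $2^{-m}/60$. Hence, for some $n_0(m)$ that does not depend on $F_n$ or on the other blocks,

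$$\mathbb P[\Gamma\ge2^{-m}/60]\ge1/4,\qquad n\ge n_0(m). \tag{22}$$

*Step 3: Choice of the distortion.* Separating its rising and falling parts, write

$$\tfrac1{30}\eta^\beta k_I\Lambda_I=g_I^+-g_I^-.$$

Both $g_I^+$ and $g_I^-$ are ramps for $I$, and they have the same height $|k_I|\eta^\beta/30$. Let $g^\pm\in\mathbb G_\beta$ be given by (14), with the ramps $g_I^\pm$ in block $m$. These functions depend on $\theta$ but not on the data.

The values $\rho_{g^+}(F_n)$ and $\rho_{g^-}(F_n)$ are either both infinite or both finite. In the latter case,

$$\big(\rho_{g^+}(F_n)-\rho_{g^+}(F^\theta)\big)-\big(\rho_{g^-}(F_n)-\rho_{g^-}(F^\theta)\big)=\tfrac1{30}\eta^\beta\,\Gamma.$$

Choose $g\in\{g^+,g^-\}$ by an independent fair coin. By (22) there is a $c>0$, independent of $m$, such that

$$\mathbb P\big[|\rho_g(F_n)-\rho_g(F^\theta)|\ge c\,2^{-m}n^{-r}\big]\ge1/8,\qquad n\ge n_0(m). \tag{23}$$

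The left-hand side is an average over deterministic pairs $(g,F^\theta)$. Taking $m=1$ proves (ii).

For (iii), choose an increasing sequence $n_m\ge n_0(m)$ with $\tau_{n_m}\le4^{-m}$. Carry out the construction in every block $m$, with $n=n_m$ and with independent parameters and coins. As in Section 5.2, infinitely many of the events in (23) occur with probability at least $1/8$. By Fubini's theorem, this remains true for some fixed pair $(g,F^\theta)$. □

## A Polynomial approximation

The following lemmas are standard consequences of classical results of Jackson, Timan and Bernstein, see [8].

**Lemma A.1** *Let $d\in\mathbb N$. For every $x$ in an interval $[l,l+R]$ there is a random variable $\xi\in[l,l+R]$ such that $x\mapsto\mathbb E[f(\xi)]$ is a polynomial of degree at most $d$ for every continuous $f$, and*

$$\mathbb E|\xi-x|\lesssim\frac{\sqrt{R(x-l)}}d+\frac R{d^2}.$$

**Proof** We may assume $[l,l+R]=[0,1]$. Let $\Theta$ have a density on $[-\pi,\pi]$ proportional to the Jackson kernel $(\sin(kt/2)/\sin(t/2))^4$, where $k:=\lfloor d/2\rfloor+1$. This density is an even trigonometric polynomial of degree at most $d$, and $\mathbb E[\Theta^2]\lesssim d^{-2}$.

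For $x=(1-\cos t)/2$, put $\xi:=(1-\cos(t+\Theta))/2$. Then $\mathbb E[f(\xi)]$ is an even trigonometric polynomial in $t$ of degree at most $d$. Hence it is a polynomial in $x$ of degree at most $d$. Finally,

$$|\xi-x|\le\tfrac12|\sin t|\,|\Theta|+\tfrac14\Theta^2\le\sqrt x\,|\Theta|+\tfrac14\Theta^2.\qquad\square$$

**Lemma A.2** *Let $P$ be a polynomial of degree at most $d_j$ in its $j$-th variable. Suppose that $|P|\le1$ on a cube of side length $R$ containing $\mu$. Then*

$$|\partial^\alpha P(\mu)|/\alpha!\le7^{\sum_jd_j}R^{-|\alpha|}.$$

**Proof** By Bernstein's growth lemma, a complex polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt{10})^d\le7^d$ on the disc $|x|\le3$. Applying this in one variable after another gives $|P|\le7^{\sum_jd_j}$ on the polydisc of radius $R$ around $\mu$. Cauchy's estimate finishes the proof. □

**Lemma A.3** *Let $R=10D\eta$ with $D\in\mathbb N$ and $\eta>0$. There are probability measures $\pi_0,\pi_1$ on $[-R,R]$ whose moments agree up to order $D$ and which satisfy*

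$$\int\chi(x/\eta)\,(\pi_1-\pi_0)(dx)\ge1/2.$$

**Proof** Suppose that a polynomial $q$ of degree at most $D$ is within $1/4$ of $\chi(\cdot/\eta)$ on $[-R,R]$. Then $|q|\le5/4$ there, and $q(\eta)-q(0)\ge1/2$. On the other hand, Bernstein's inequality gives

$$|q'(x)|\le\tfrac54D(R^2-x^2)^{-1/2}\le2D/R\qquad\text{on }[0,\eta].$$

So $q(\eta)-q(0)\le1/5$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure of total variation $2$ that annihilates all polynomials of degree at most $D$ and integrates $\chi(\cdot/\eta)$ to at least $1/2$. Its positive and negative parts are the required $\pi_1$ and $\pi_0$. □

This duality is the usual way to construct the two priors in a lower bound, cf. [5, 13]. The testing argument in Section 5.2 is the method of two fuzzy hypotheses [15].

## B Unbiased estimation of polynomials

Let $P$ be a polynomial on $\mathbb R^{J+1}$ of total degree at most $D_*\le n/2$. Write $P^{(k)}(\mu)$ for its $k$-th derivative at $\mu$, regarded as a symmetric $k$-linear form. For $v_1,\dots,v_n\in\mathbb R^{J+1}$ define

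$$P^\sharp(v_1,\dots,v_n):=\sum_{\mathcal I\subset\{1,\dots,n\}}\frac{(n-|\mathcal I|)!}{n!}\,P^{(|\mathcal I|)}(\mu)\big[v_i-\mu:\ i\in\mathcal I\big]. \tag{24}$$

This function is symmetric and affine in each $v_i$, and $P^\sharp(v,\dots,v)=P(v)$ by Taylor's formula. By polarization these properties determine $P^\sharp$, so (24) does not depend on $\mu$.

For i.i.d. vectors $V_i$, the statistic $P^\sharp(V_1,\dots,V_n)$ is an unbiased estimate of $P(\mathbb E[V_1])$. With $\mu=\mathbb E[V_1]$, formula (24) is its Hoeffding decomposition.

**Lemma B.1** *Let $(V_i,\tilde V_i)$, $i=1,\dots,n$, be i.i.d. pairs of bounded random vectors with means $(\mu,\tilde\mu)$. Suppose that $|\operatorname{Cov}(V_1^j,\tilde V_1^k)|\le\varrho\,n\sigma_j\sigma_k$ for all $j,k$, where $\varrho\le1$. Put*

$$\|P\|_\mu:=\sum_{\alpha\ne0}\frac{|\partial^\alpha P(\mu)|}{\alpha!}\prod_{j=0}^J\big(\sqrt{2D_*}\,\sigma_j\big)^{\alpha_j}.$$

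*Then all polynomials $P,Q$ of total degree at most $D_*\le n/2$ satisfy*

$$\big|\operatorname{Cov}\big(P^\sharp(V_1,\dots,V_n),\,Q^\sharp(\tilde V_1,\dots,\tilde V_n)\big)\big|\le\varrho\,\|P\|_\mu\|Q\|_{\tilde\mu}.$$

**Proof** Expand both statistics by (24), at $\mu$ and $\tilde\mu$ respectively. Terms belonging to different sets $\mathcal I$ are uncorrelated. Let

$$b_k(P):=\sum_{|\alpha|=k}\frac{|\partial^\alpha P(\mu)|}{\alpha!}\,\sigma^\alpha=\frac1{k!}\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}P(\mu)|\,\sigma_{j_1}\cdots\sigma_{j_k},$$

and define $b_k(Q)$ in the same way at $\tilde\mu$. By independence, the sets of size $k\ge1$ contribute in total at most

$$\binom nk\Big(\frac{(n-k)!}{n!}\Big)^2(\varrho n)^k(k!)^2\,b_k(P)b_k(Q)=\varrho^k\,k!\,\frac{n^k(n-k)!}{n!}\,b_k(P)b_k(Q).$$

Since $k\le D_*\le n/2$, this is at most $\varrho\,(2D_*)^kb_k(P)b_k(Q)$. Summing over $k$ proves the claim. □

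## References

[1] Belomestny, D. and Goldenshluger, A. (2020) Nonparametric density estimation from observations with multiplicative measurement errors. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 36–67.

[2] Beutner, E. and Zähle, H. (2010) A modified functional delta method and its application to the estimation of risk functionals. *Journal of Multivariate Analysis*, 101, 2452–2463.

[3] Bickel, P.J. and Ritov, Y. (2003) Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31, 1033–1053.

[4] Brenner Miguel, S., Comte, F. and Johannes, J. (2021) Linear functional estimation under multiplicative measurement errors. arXiv:2111.14920.

[5] Cai, T.T. and Low, M.G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

[6] Dattner, I., Reiß, M. and Trabs, M. (2016) Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli*, 22, 143–192.

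[7] Dedecker, J., Fischer, A. and Michel, B. (2015) Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electronic Journal of Statistics*, 9, 234–265.

[8] DeVore, R.A. and Lorentz, G.G. (1993) *Constructive approximation*. Springer, Berlin.

[9] Hall, P. and Lahiri, S.N. (2008) Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics*, 36, 2110–2134.

[10] Han, Y., Jiao, J. and Mukherjee, R. (2020) On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 1243–1294.

[11] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015) Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2835–2885.

[12] Johannes, J. and Siebel, M. (2026) Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

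[13] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

[14] Mukherjee, R. and Sen, B. (2019) On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. *Electronic Journal of Statistics*, 13, 4416–4448.

[15] Tsybakov, A.B. (2009) *Introduction to nonparametric estimation*. Springer, New York.

[16] Vardi, Y. (1989) Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika*, 76, 751–761.

[17] Wang, S.S. (1996) Premium calculation by transforming the layer premium density. *ASTIN Bulletin*, 26, 71–92.

[18] Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

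[19] Zähle, H. (2010) Rates of almost sure convergence of plug-in estimates for distortion risk measures. Preprint 2010-01, Technische Universität Dortmund.

[20] Zähle, H. (2013) Marcinkiewicz–Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators. arXiv:1301.0726.
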